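# A SHORT PROOF OF THE COHERENCE BOUNDS FOR GOLAY-MODULATED FOURIER AND HADAMARD IMAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the coherence bounds of Gan, Liu and Shen. These bounds concern a Fourier or Walsh-Hadamard matrix of order $2^n$ modulated by a standard binary Golay sequence. Its coherence with the DCT is at most $2$. When the permutation defining the sequence is the identity, its coherence is also at most $2$ with the block DCT and at most $\sqrt2$ with the Haar wavelet. All six cases follow from a single estimate on a known product of $2\times2$ matrices, with no use of complementary pairs or autocorrelations. An example shows that the block DCT and Haar bounds fail for some other permutations.

***Index Terms*—** Compressed sensing, coherence, Golay sequence, DCT, Haar wavelet.

## 1. INTRODUCTION

A compressive imaging system observes an image $\mathbf x$ of $N$ pixels through $M<N$ noisy measurements $\mathbf y=\mathbf\Phi\mathbf x+\mathbf e$. Standard recovery guarantees ask that $\mathbf\Phi$ be incoherent with a transform $\mathbf\Psi$ under which $\mathbf x$ is sparse. Fourier and Hadamard measurements are fast, but they are coherent with the DCT and wavelet bases used for images. Gan, Liu and Shen [1] removed this obstacle by first changing the signs of the pixels according to a Golay sequence. Their main result is the set of coherence bounds in [1, Lemmas 1 and 2]. They derive the first lemma from the theory of complementary pairs and state the second without proof.

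In this paper, we prove both lemmas at once, with the same hypotheses and constants. The point is that Fourier, Walsh, DCT and Haar rows all have, on their supports, phases that are affine in the binary digits of the index. One estimate, valid for every affine phase, therefore covers all of them. Section 2 recalls the operators. Section 3 contains the proof and relates it to earlier work. Section 4 gives two examples, and Section 5 concludes.

*Notations:* Indices start at $0$, $\mathrm j=\sqrt{-1}$, and $N=2^n$ with $n\ge1$. The bits of an integer $i$ are written $i_l$, so that $i=\sum_l i_l2^l$. The largest magnitude of an entry of $\mathbf A$ is denoted by $\mu(\mathbf A)$.

## 2. REVIEW

The sampling operator of [1] is $\mathbf\Phi=M^{-1/2}\mathbf{RTD}$. Here $\mathbf R$ keeps $M$ random rows, $\mathbf D=\mathrm{diag}(\mathbf d)$ holds a Golay sequence, and $\mathbf T$ is the Fourier matrix $\mathbf F$ or the Walsh-Hadamard matrix $\mathbf W$:

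$$\mathbf F(p,i)=e^{-2\pi\mathrm j\,pi/N},\qquad \mathbf W(p,i)=e^{\pi\mathrm j\sum_l p_li_l}.\tag{1}$$

For an orthonormal $\mathbf\Psi$, the number of measurements in the usual recovery guarantees is proportional to $\mu^2(\mathbf{TD\Psi}^T)$; see [1, Section 2].

Three choices of $\mathbf\Psi$ are considered. The Type-II DCT of order $L$ is

$$\mathbf C_L(k,t)=\rho_k\cos\frac{\pi k(2t+1)}{2L},\qquad 0\le k,t<L,\tag{2}$$

with $\rho_0=\sqrt{1/L}$ and $\rho_k=\sqrt{2/L}$ for $k\geq1$. The full DCT is $\mathbf C=\mathbf C_N$. The block DCT is $\hat{\mathbf C}=\mathrm{diag}(\mathbf C_L,\dots,\mathbf C_L)$, where $L$ is any divisor of $N$. The Haar transform $\mathbf H=\mathbf H_N$ is defined by $\mathbf H_1=1$ and

$$\mathbf H_N=\frac1{\sqrt2}\begin{bmatrix}\mathbf H_{N/2}\otimes[\,1\ \ \ 1\,]\\ \mathbf I_{N/2}\otimes[\,1\ \ {-1}\,]\end{bmatrix}.\tag{3}$$

## 3. GOLAY SEQUENCES AND AFFINE PHASES

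### 3.1. Golay Sequence on a Dyadic Block

Let $\sigma$ be a permutation of $\{0,\dots,n-1\}$ and let $c,c_0,\dots,c_{n-1}\in\{0,1\}$. The *standard Golay sequence* with these parameters is

$$d(i)=(-1)^{f(i)},\qquad f(i)=\sum_{l=0}^{n-2}i_{\sigma(l)}i_{\sigma(l+1)}+\sum_{l=0}^{n-1}c_li_l+c.\tag{4}$$

This is the family in [1, (8)–(10)]; see also [2, 3]. We use nothing about it except the formula (4).

**Definition 1.** *A* dyadic block *of length $L=2^m$, $0\le m\le n$, is a set $B=\{qL,\dots,qL+L-1\}$ with $q$ an integer, $0\le q<N/L$. On $B$, the bits $i_0,\dots,i_{m-1}$ are* free *and the other bits are constant. A function on $B$ is* affine *if it has the form $\alpha+\sum_{l<m}\alpha_li_l$ with real coefficients.*

Note that the index $i$ is itself affine.

**Lemma 1.** *Let $\mathbf d$ be given by (4), and let $B$ be a dyadic block of length $L=2^m$. Suppose that $L=N$ or that $\sigma$ is the identity. Then, for every affine $\theta$,*

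$$\Big|\sum_{i\in B}d(i)\,e^{\mathrm j\theta(i)}\Big|\le\sqrt{2L}.\tag{5}$$

*Proof.* The case $L=1$ is trivial, so let $m\ge1$. Under either hypothesis, the free bits are exactly $x_l=i_{\sigma(l)}$, $0\le l<m$. Apart from $x_0x_1,\dots,x_{m-2}x_{m-1}$, each term of $f$ contains at most one free bit. Such a term is affine on $B$, and its sign can be absorbed into $e^{\mathrm j\theta}$. Up to a constant factor of modulus one, the sum in (5) is therefore

$$\sum_{x\in\{0,1\}^m}(-1)^{x_0x_1+\dots+x_{m-2}x_{m-1}}z_0^{x_0}\cdots z_{m-1}^{x_{m-1}}
=\begin{bmatrix}1&0\end{bmatrix}
\begin{bmatrix}1&z_0\\1&-z_0\end{bmatrix}\cdots
\begin{bmatrix}1&z_{m-1}\\1&-z_{m-1}\end{bmatrix}
\begin{bmatrix}1\\1\end{bmatrix}\tag{6}$$

for some $z_l$ with $|z_l|=1$. Equality (6) is the rule for multiplying matrices, because the $l$-th square factor has $(u,v)$ entry $(-1)^{uv}z_l^v$. Each square factor has orthogonal columns of norm $\sqrt2$, so it multiplies Euclidean norms by $\sqrt2$. Hence (6) is a coordinate of a vector of norm $(\sqrt2)^m\cdot\sqrt2=\sqrt{2L}$. □

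### 3.2. Coherence Analysis

**Theorem 1** ([1, Lemmas 1 and 2]). *Let $\mathbf T$ be $\mathbf F$ or $\mathbf W$, and let $\mathbf D=\mathrm{diag}(\mathbf d)$ with $\mathbf d$ given by (4). Then*

$$\mu(\mathbf{TDC}^T)\le2.\tag{7}$$

*If $\sigma$ is the identity, then also, for every block size dividing $N$,*

$$\mu(\mathbf{TD}\hat{\mathbf C}^T)\le2,\qquad\mu(\mathbf{TDH}^T)\le\sqrt2.\tag{8}$$

*Proof.* Every row of $\mathbf\Psi\in\{\mathbf C,\hat{\mathbf C},\mathbf H\}$ vanishes outside a dyadic block $B$, of length $L$ say, and equals $\rho\cos\varphi(i)$ on $B$ with $\varphi$ affine:

- For $\mathbf C$ and $\hat{\mathbf C}$, this is (2) with $t=i-qL$, and $0<\rho\le\sqrt{2/L}$. For $\mathbf C$ we have $L=N$.
- For $\mathbf H$, the recursion (3) stretches each existing row by a factor of two and adds a row $(1,-1)/\sqrt2$ on each block of length two. Thus the first row is constant, and each other row is constant in magnitude on its block and changes sign at the midpoint. So $\varphi=0$ or $\varphi(i)=\pi i_{m-1}$, and $\rho=\sqrt{1/L}$.

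By (1), every row of $\mathbf T$ equals $e^{\mathrm j\theta(i)}$ on $B$ with $\theta$ affine. Since $\theta\pm\varphi$ are affine, Lemma 1 bounds the corresponding entry of $\mathbf{TD\Psi}^T$:

$$\Big|\rho\sum_{i\in B}d(i)e^{\mathrm j\theta(i)}\cos\varphi(i)\Big|
\le\frac\rho2\sum_{\pm}\Big|\sum_{i\in B}d(i)e^{\mathrm j(\theta(i)\pm\varphi(i))}\Big|
\le\rho\sqrt{2L}.$$

The right side is at most $2$ for $\mathbf C$ and $\hat{\mathbf C}$, and it is $\sqrt2$ for $\mathbf H$. □

**Connections with existing work.** The DCT bound for $\mathbf T=\mathbf W$ was first studied in [4], for the Rudin-Shapiro sequence. The proof of (7) in [1] quotes the theorem that (4) has a complementary partner, and converts the autocorrelation identity of the pair into a spectral bound. It then treats $\mathbf F$ and $\mathbf W$ separately, showing for the latter that each row of $\mathbf{WD}$ is again a Golay sequence. For (8), the only earlier proof we know of is in [5, Appendix B], which is devoted to the Fourier-Haar case for sequences built by the Rudin-Shapiro recursion.

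The tools in Lemma 1 are not new. The doubling of the squared norm is the classical argument of Shapiro and Rudin [6]. The product in (6) is the paraunitary generator of Budišin and Spasojević [7], which appears with independent variables in [8]. Flatness against arbitrary phases on the bits is known from work on generalized Rudin-Shapiro sequences [9], peak power [10] and Golay arrays [11]. Fixing some bits of a quadratic form so that a path remains is an idea used by Paterson [12]. Splitting the cosine is implicit in [1].

The simplification lies in the reduction of Theorem 1 to (6). The spectral bound used in [1] is the special case $\theta(i)=\omega i$, $L=N$ of (5). It cannot absorb Walsh signs, Haar signs or a restriction to a block, so each of these calls for a check that the modified sequence is still a Golay sequence. Leaving the $z_l$ independent costs nothing in (6), and all three operations then merely change the $z_l$ or the number of factors. The complementary partner, the autocorrelations, these checks and the distinction between $\mathbf F$ and $\mathbf W$ all drop out.

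## 4. EXAMPLES

The following examples are not needed for Theorem 1. They show limits on improving it.

### 4.1. The Haar Constant

Both $\mathbf F$ and $\mathbf W$ have a row beginning with $(1,1)$ and a row beginning with $(1,-1)$. After multiplication by $\mathbf D$, one of them begins with $\pm(1,-1)$. Its inner product with the Haar row $(1,-1,0,\dots,0)/\sqrt2$ has magnitude $\sqrt2$. The Haar bound in (8) is therefore an equality, in agreement with the value $1.4142$ in [1, Table 1].

### 4.2. Other Permutations

It is left open in [1] whether (8) extends to other Golay sequences. It does not extend to all of them. Take $n=2m$, let $c$ and all $c_l$ be zero, and set

$$(\sigma(0),\dots,\sigma(n-1))=(0,\ m,\ 1,\ m+1,\ \dots,\ m-1,\ 2m-1).$$

On a dyadic block of length $L=2^m$, each product in (4) now pairs a free bit with a constant bit. Hence $d(i)=1$ on the block starting at $0$, and $d(i)=(-1)^{i_{m-1}}$ on the block starting at $N/2$. Divided by $\sqrt L$, these two pieces are a row of $\hat{\mathbf C}$ with block size $L$ and a row of $\mathbf H$, respectively. As row $0$ of $\mathbf T$ consists of ones,

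$$\mu(\mathbf{TD}\hat{\mathbf C}^T)\ge\sqrt L=N^{1/4},\qquad\mu(\mathbf{TDH}^T)\ge N^{1/4}.$$

Both bounds in (8) thus fail for this sequence when $N=64$ and $L=8$. In particular, the block DCT bound, which the arXiv version of [5, Lemma IV.2] quotes for arbitrary Golay sequences, needs a restriction on the sequence.

## 5. CONCLUSIONS

We have derived the coherence bounds of [1] for standard Golay sequences from one norm computation with $2\times2$ matrices. The argument covers every permutation for the full DCT, and the identity permutation for the block DCT and the Haar wavelet, as in the original statements. For the last two transforms, the hypothesis on the permutation cannot simply be removed.
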